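\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{axiom}{Axiom}
\newcommand{\G}{\mathcal G_\ell}
\newcommand{\Pos}{\mathcal P}
\newcommand{\E}{\mathbb E}

\title{From desirability to semivalues:\\ transitivity in place of additivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The desirability relation leaves two players unranked when exchanging them helps some coalitions and harms others. We ask which rules settle these cases transitively, on multi-valued simple games with a fixed scale of outcomes and a variable set of players. Besides transitivity and strict desirability, we require a continuity property, which also makes null players irrelevant, and an independence property of Arrow's type: the ranking of two players depends only on the changes of outcome caused by exchanging them. No numerical index, additivity, efficiency or symmetry is assumed.

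We prove that every such rule determines one measure on $(0,1)$ for each outcome threshold, uniquely up to a common factor, and ranks every \emph{bridged} pair of players by the sum of the corresponding semivalues. (The measures may have infinite mass.) A pair is bridged, for instance, whenever a third player is at least as desirable as both of its members. This restriction cannot be dropped in general, but it disappears in two settings. If games need not be monotonic, the four axioms characterize the semivalue rankings with finite measures on $(0,1)$. On monotonic games, the four axioms and invariance under the addition of a veto player characterize the binomial semivalue rankings. Finally, with four or more outcomes, no rule that uses only the ranking of the coalitions satisfies the four axioms.
\end{abstract}

\noindent\textbf{Keywords}: Social ranking, Desirability, Semivalues, Transitivity, Multi-valued simple games

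\section{Introduction}

A player $i$ is at least as desirable as a player $j$ if no coalition loses by taking $i$ in the place of $j$ \cite{Isbell,MP,TZ}. The relation needs no model of bargaining or of voting behaviour, but it is often incomplete. The traditional way to complete it is to compute a power index, such as the Shapley--Shubik index, the Banzhaf index or another semivalue, and to sort the players by the result \cite{DM,CF}. The classical axioms for semivalues, however, concern numbers. They include linearity \cite{DNW} or, on simple games, the transfer axiom \cite{Einy}. Neither has a meaning for someone who only wants a ranking.

The theory of social rankings avoids numbers from the start. Aleandri, Fritz and Moretti \cite{AFM} characterized five of its solutions as completions of desirability: the CP-majority \cite{Haret}, the lex-cel and its dual \cite{BLM}, and the $L^{(1)}$ solution and its dual \cite{Algaba}. The first can produce cycles. The other four are lexicographic, so one coalition can outweigh arbitrarily many others. The authors close by asking for a description of whole families of completions, and for the axioms behind transitivity.

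We approach these questions through a property shared by the five solutions and by all semivalues. It says that the ranking of $i$ and $j$ depends only on the coalitions for which the choice between them matters, and on the outcomes at stake there. We call it \emph{CP-independence}. Together with strict desirability and transitivity, it gives an analogue of Arrow's conditions of independence, unanimity and ordering \cite{Arrow}. We let the set of players vary, and add a continuity axiom under which a strict ranking survives sufficiently small changes of the game.

Our main result (Theorem~\ref{main}) is that these four axioms produce a semivalue, in a sense extended to several outcomes and to certain infinite measures. The symmetric treatment of players, the additivity over coalitions and the probabilistic model of coalition formation all follow from them. The representation holds for every \emph{bridged} pair of players (Definition~\ref{bridged}). This covers all pairs in any game that has a most desirable player, and all pairs in a legislature of disjoint houses with one vote per member. An example shows that the axioms leave some freedom on the remaining pairs. We obtain characterizations without any restriction on the pairs when games need not be monotonic (Theorem~\ref{all}), and when the addition of a veto player is required to leave the ranking of the others unchanged (Theorem~\ref{veto}). With four or more outcomes, the representation also shows that the drawbacks of the five solutions are unavoidable: under strict desirability and CP-independence, a purely ordinal solution is intransitive or discontinuous (Corollary~\ref{ordinal}).

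The closest classical results are the descriptions of semivalues by Dubey, Neyman and Weber \cite{DNW} and by Einy \cite{Einy}, which assume a numerical, symmetric and additive index. Young \cite{Young}, Casajus \cite{Casajus}, and Casajus and Yokote \cite{CY} characterize the Shapley value without additivity, but keep numerical payoffs and efficiency. CP-independence is an ordinal relative of Casajus's differential marginality. Roth \cite{Roth} derives power indices from preferences over lotteries of positions in games, and Abe \cite{Abe} weakens the transfer axiom by means of self-duality. For social rankings, Moretti and \"Ozt\"urk \cite{MO} obtain impossibility and dictatorship results from a stronger independence axiom, which retains only the direction of each comparison. Recent characterizations of lexicographic and Borda solutions \cite{SAM,SMR} assume consistency under the merging of coalitional rankings. We use no axiom that combines two problems into a third. An axiomatic study of the monotonic domain was recently proposed by Fritz and Moretti \cite{FM}.

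The paper is organized as follows. Section~\ref{prelim} fixes the notation and Section~\ref{axioms} introduces the axioms. Section~\ref{results} proves the representation theorem and the two characterizations. Section~\ref{logic} examines what the axioms exclude, what they leave open, and their independence. Section~\ref{case} applies the results to a bicameral legislature, and Section~\ref{final} lists open questions.

\section{Notations and preliminary notions}\label{prelim}

Fix an integer $\ell\ge1$. A \emph{multi-valued simple game}, or briefly a \emph{game}, consists of a finite set $N$ of positive integers and a monotonic function $v:2^N\to\{0,\dots,\ell\}$ with $v(\emptyset)=0$ and $v(N)=\ell$. The values are labels of ordered outcomes. The class of all such games is denoted by $\G$. For $\ell=1$ these are the simple games, and for $\ell=2$ the three-valued simple games of \cite{MBQ}.

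We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. A game is extended to larger sets by $v(S)=v(S\cap N)$, which amounts to adding null players. The symbol $\Pr_p$ refers to a random coalition $S$ that contains each player independently with probability $p$.

A \emph{solution} $R$ assigns to each game $v$ a total binary relation $R^v$ on its players. Its asymmetric and symmetric parts are $P^v$ and $I^v$. The five solutions of \cite{AFM} apply to the ranking of coalitions induced by $v$. The CP-majority compares the number of $S\subseteq N\setminus\{i,j\}$ with $v(S+i)>v(S+j)$ to the number with the opposite inequality. The lex-cel compares lexicographically the numbers of coalitions containing $i$ and $j$ in each class, from the best class down. The $L^{(1)}$ solution also splits each class by size, smallest coalitions first. The two duals start from the worst class and prefer fewer occurrences.

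A \emph{point} over a finite set $M$ is a pair $(S,t)$ with $S\subseteq M$ and $t\in\{1,\dots,\ell\}$. It has \emph{level} $t$, \emph{size} $|S|$ and \emph{height} $|S|-t$. Points are partially ordered by
\[
(S,t)\le(S',t')\iff S\subseteq S'\ \text{ and }\ t\ge t'.
\]
Height increases strictly along this order. The least point $(\emptyset,\ell)$ and the greatest point $(M,1)$ are called \emph{extreme}. We identify a monotonic function $f:2^M\to\{0,\dots,\ell\}$ with the up-set $\{(S,t):f(S)\ge t\}$.

Given a game $v$ and two players $i,j$, let $f(S)=v(S+i)$ and $g(S)=v(S+j)$ on $M=N\setminus\{i,j\}$, and put
\[
D_{ij}(v)=f\setminus g=\{(S,t):v(S+j)<t\le v(S+i)\}.
\]
Player $i$ is \emph{at least as desirable} as $j$ if $D_{ji}(v)=\emptyset$, and \emph{strictly more desirable} if moreover $D_{ij}(v)\ne\emptyset$. Since $f$ and $g$ are up-sets, every point of $D_{ij}$ is incomparable with every point of $D_{ji}$. In particular, if both sets are nonempty, neither contains an extreme point.

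Let $\omega_t(p)=p^{[t=\ell]}(1-p)^{[t=1]}$, where a bracket equals $1$ if the condition holds and $0$ otherwise. Write
\[
\pi_i^t(v,p)=\Pr\nolimits_p[v(S+i)\ge t]-\Pr\nolimits_p[v(S-i)\ge t].
\]

\begin{definition}[Semivalue ranking]
A \emph{weighting} is a list $\mu=(\mu_1,\dots,\mu_\ell)$ of nonzero Borel measures on $(0,1)$ with $\int\omega_t\,d\mu_t<\infty$ for all $t$. It is \emph{finite} if every $\mu_t$ is finite. The \emph{semivalue ranking} $R_\mu$ orders the players by
\[
\varphi^\mu_i(v)=\sum_{t=1}^{\ell}\int\pi_i^t(v,p)\,d\mu_t(p).
\]
\end{definition}

For $\ell=1$ and a probability measure, $\varphi^\mu$ is a semivalue in the sense of \cite{DNW}. Lebesgue measure at every level gives the Shapley value, and a unit mass at $1/2$ at every level gives the Banzhaf value. The number $\varphi_i^\mu(v)$ can be infinite only if $v(\{i\})=\ell$ or $v(N-i)=0$, and such a player is at least as desirable as every other.

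For a set $A$ of points over $M$, define
\[
\mu(A)=\sum_{(S,t)\in A}\int p^{|S|}(1-p)^{|M|-|S|}\,d\mu_t(p).
\]
This is positive if $A\neq\emptyset$, and finite if $A$ has no extreme point. Conditioning on the presence of the other player of the pair shows that $\pi_i^t-\pi_j^t=\Pr_p[f\ge t]-\Pr_p[g\ge t]$. Hence $\varphi_i^\mu+\mu(D_{ji})=\varphi_j^\mu+\mu(D_{ij})$. Since $\varphi_j^\mu$ is finite whenever $D_{ij}\ne\emptyset$, and symmetrically, we obtain
\begin{equation}\label{diff}
i\,R_\mu^v\,j\iff\mu(D_{ij}(v))\ge\mu(D_{ji}(v)).
\end{equation}

As in the desirability relation for coalitions \cite{TZ}, say that a coalition $T$ \emph{can replace} a player $j\notin T$ if $v(S\cup T)\ge v(S+j)$ for every $S$ disjoint from $T+j$.

\begin{definition}[Bridged pair]\label{bridged}
A pair of players is \emph{bridged} if its members can be named $i$ and $j$ so that, for some $K\subseteq N\setminus\{i,j\}$, the coalition $K+i$ can replace $j$, and $\{j,k\}$ can replace $i$ for every $k\in K$.
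\end{definition}

\begin{example}\label{exbridged}
The pair $\{i,j\}$ is bridged in each of the following cases.
\begin{itemize}
\item[(a)] One of its members is at least as desirable as the other. Take $K=\emptyset$.
\item[(b)] A third player $k$ is at least as desirable as both. Take $K=\{k\}$.
\item[(c)] The set $T$ of players at least as desirable as $i$ satisfies $v(T)=\ell$ or $v(N\setminus T)=0$. If $j\in T$, use (a). Otherwise take $K=T-i$.
\end{itemize}
By (a) and (b), all pairs are bridged if some player is at least as desirable as every other. By (c), all pairs are bridged in a legislature of disjoint houses, with one vote per member, in which a bill needs a majority in every house.
\end{example}

Call a set of points \emph{$K$-thin} if it contains no set of the form $\{(S\cup T,t):T\subseteq K\}$ with $S\cap K=\emptyset$. We write $k$-thin for $\{k\}$-thin. By monotonicity, $K+i$ can replace $j$ exactly when $D_{ji}$ is $K$-thin. So Definition~\ref{bridged} asks that $D_{ji}$ be $K$-thin and that $D_{ij}$ be $k$-thin for each $k\in K$.

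\section{Properties for social rankings}\label{axioms}

\begin{axiom}[Transitivity (Tr)]
The relation $R^v$ is transitive for every game $v$.
\end{axiom}

\begin{axiom}[Strict Desirability (SDes) \cite{AFM}]
If $i$ is strictly more desirable than $j$ in $v$, then $i\,P^v j$.
\end{axiom}

\begin{axiom}[CP-Independence (CPI)]
If two games $v,w$ on the same players satisfy $D_{ij}(v)=D_{ij}(w)$ and $D_{ji}(v)=D_{ji}(w)$, then $i\,R^vj\iff i\,R^wj$.
\end{axiom}

Under CPI, a solution may use the identity of every coalition $S$ with $v(S+i)\ne v(S+j)$, together with these two outcomes, and it may combine this information in any way. It may also depend on the names of the players. For $\ell=1$ the axiom says that only the \emph{ceteris paribus} comparisons of \cite{Haret} matter. For $\ell\ge2$ it is weaker than that requirement, because the solution is told which outcomes are at stake.

To state the next axiom, define the distance between two games by
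\[
\delta(v,w)=\sup_{0<p<1}\Pr\nolimits_p[v(S)\ne w(S)].
\]

\begin{axiom}[Continuity (Cont)]
If $i\,P^vj$, there is $\varepsilon>0$ such that $i\,P^wj$ for every game $w$ that has $i$ and $j$ among its players and satisfies $\delta(v,w)<\varepsilon$.
\end{axiom}

The number $\varepsilon$ may depend on $v$, and $w$ may have a different set of players. Two games that differ only by null players are at distance zero. Hence Cont implies that adding or removing null players does not affect the ranking of the others.

The last axiom is used only in Theorem~\ref{veto}. For $k\notin N$, let $k\wedge v$ be the game on $N+k$ with value $v(S-k)$ if $k\in S$, and $0$ otherwise.

\begin{axiom}[Veto Independence (VI)]
The restriction of $R^{k\wedge v}$ to $N$ equals $R^v$.
\end{axiom}

For instance, requiring the signature of an outside authority should not alter the ranking of the parties in a parliament.

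\section{Main results}\label{results}

\subsection{Properties of semivalue rankings}

\begin{proposition}\label{direct}
For every weighting $\mu$, the solution $R_\mu$ satisfies Tr, SDes, CPI and Cont on $\G$.
\end{proposition}

\begin{proof}
Tr is clear, and SDes and CPI follow from \eqref{diff}. Let $\varphi_i^\mu(v)>\varphi_j^\mu(v)$ and $\delta(v,w_n)\to0$. The functions $\pi_i^t(w_n,\cdot)$ and $\pi_j^t(w_n,\cdot)$ converge pointwise to those of $v$. By Fatou's lemma, $\liminf\varphi_i^\mu(w_n)\ge\varphi_i^\mu(v)$. It remains to prove $\varphi_j^\mu(w_n)\to\varphi_j^\mu(v)$. By dominated convergence, it suffices to show $\pi_j^t(w_n,p)\le C\omega_t(p)$ for a constant $C$ and all large $n$.

Player $j$ is not at least as desirable as $i$, so $v(\{j\})<\ell$ and $v(N-j)>0$. Hence $\Pr_{1/2}[w_n(S+j)<\ell]\ge c$ for some $c>0$ and all large $n$. Let $p\le1/2$ and $q=\lfloor1/(2p)\rfloor$. The union of $q$ independent $p$-random coalitions is $p'$-random for some $p'\le1/2$. By monotonicity, $\Pr_p[w_n(S+j)<\ell]^q\ge c$. Therefore
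\[
\pi_j^\ell(w_n,p)\le1-c^{1/q}\le4p\log(1/c).
\]
The same argument with intersections and the event $w_n(S-j)>0$ gives $\pi_j^1(w_n,p)=O(1-p)$, uniformly for large $n$. All the $\pi_j^t$ are at most $1$, so the bound follows.
\end{proof}

\begin{lemma}\label{unique}
If $R_\mu$ and $R_{\mu'}$ agree on all bridged pairs, then $\mu'$ is a positive multiple of $\mu$.
\end{lemma}

\begin{proof}
For an up-set $f$, let $u(f)=\sum_t\int\Pr_p[f\ge t]\,p(1-p)\,d\mu_t$, and define $u'$ from $\mu'$. Rescale so that both equal $1$ on the constant function $\ell$. Their ranges are dense in $[0,1]$, since an up-set over $M$ can be built one point at a time, and the largest increment tends to $0$ as $|M|\to\infty$ by dominated convergence.

Take up-sets $f,g,f',g'$ over $M$ and four further players $i,j,k,k'$. Let a coalition containing $i$ but not $j$ be worth $0$, $f$, $g'$ or $\ell$ according as it contains neither of $k,k'$, only $k$, only $k'$, or both. For coalitions containing $j$ but not $i$, use $0,g,f',\ell$. Coalitions with neither of $i,j$ are worth $0$, and those with both are worth $\ell$. Then $D_{ij}$ and $D_{ji}$ are $k$-thin, and
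\[
\mu(D_{ij})-\mu(D_{ji})=\big(u(f)-u(g)\big)-\big(u(f')-u(g')\big).
\]
So $u$ and $u'$ order differences in the same way. In particular $u'=\psi\circ u$ for an increasing homeomorphism $\psi$ of $[0,1]$. By density, $y-x<z-y$ implies $\psi(y)-\psi(x)\le\psi(z)-\psi(y)$, and similarly with the inequalities reversed. Thus $\psi$ preserves midpoints and is the identity. Finally, compare the constant function $t-1$ with the function obtained by raising it to $t$ at $M$. This shows that $p(1-p)\mu_t$ and $p(1-p)\mu_t'$ have the same moment of order $|M|$, for every $M$. These finite measures are therefore equal.
\end{proof}

\subsection{Consequences of transitivity}

From here to the end of Section~\ref{secmain}, $R$ satisfies Tr, SDes, CPI and Cont.

Given up-sets $f,g$ over $M$ and players $i,j\notin M$, let $v_{f,g}$ be the game with values $0$, $f(S)$, $g(S)$, $\ell$ at $S$, $S+i$, $S+j$, $S+i+j$, for $S\subseteq M$. We call $(A,B)=(f\setminus g,g\setminus f)$ a \emph{comparison}. Its \emph{verdict} $F_{ij}(A,B)$ is $1$, $0$ or $-1$ according as $R$ ranks $i$ above, level with, or below $j$ in $v_{f,g}$. By CPI, the same verdict holds in every game on these players with $D_{ij}=A$ and $D_{ji}=B$. Clearly $F_{ji}(B,A)=-F_{ij}(A,B)$.

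Adding a set $U$ of null players replaces each point $(S,t)$ by the points $(S\cup T,t)$ with $T\subseteq U$. This preserves verdicts, thinness and the numbers $\mu(A)$.

\begin{lemma}\label{onepoint}
Suppose $F_{ij}(f\setminus g,g\setminus f)\ne0$. Once enough null players have been added, the verdict is unaffected by inserting or deleting one point in $f$ or $g$, provided the result is an up-set. Moreover, $F_{ij}(\emptyset,\emptyset)=0$.
\end{lemma}

\begin{proof}
With $n$ players, such a change affects a single coalition of $v_{f,g}$, of size between $1$ and $n-1$. At least $n$ coalitions have that size, so the distance is at most $1/n$ and Cont applies. For the last claim take $f=g=\emptyset$. By SDes, inserting $(M,1)$ in $f$ gives verdict $1$, and inserting it in $g$ gives $-1$. So the original verdict is $0$.
\end{proof}

Fix a triple $Z=\{i,j,k\}$ and a set $W$ of other players. A set $A$ of points over $W+k$ is described by two sets of points over $W$:
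\[
A_0=\{(S,t):S\subseteq W,\ (S,t)\in A\},\qquad A_1=\{(S,t):S\subseteq W,\ (S+k,t)\in A\}.
\]
A \emph{position} is a pair $(a,b)$ of up-sets over $W$. Give each $x\in Z$ a position $(a_x,b_x)$, and for $S\subseteq W$ put
\[
v(S)=0,\qquad v(S+x)=a_x(S),\qquad v(S\cup(Z-x))=b_x(S),\qquad v(S\cup Z)=\ell.
\]
This function is monotonic if and only if
\begin{equation}\label{compat}
a_x\subseteq b_y\quad\text{for all distinct }x,y\in Z.
\end{equation}
With the subscripts $0,1$ referring to the third member of $Z$, we have
\begin{equation}\label{posD}
(D_{xy})_0=a_x\setminus a_y,\qquad(D_{xy})_1=b_y\setminus b_x.
\end{equation}
So the verdict between two members of $Z$ does not depend on the position of the third. For an up-set $c$, let $\Pos_c$ be the set of positions with $a\subseteq c\subseteq b$. Any three of them satisfy \eqref{compat}. The next lemma adapts the usual derivation of neutrality in proofs of Arrow's theorem.

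\begin{lemma}\label{positions}
For $\alpha,\beta\in\Pos_c$, the verdict between $x$ in position $\alpha$ and $y$ in position $\beta$ is the same for all distinct $x,y\in Z$. It defines a total preorder on $\Pos_c$.
\end{lemma}

\begin{proof}
Give the third player $z$ the position $\beta$ as well. By Lemma~\ref{onepoint}, $y$ and $z$ are tied. By Tr, the verdict is unchanged when $y$ is replaced by $z$. In the same way $x$ can be replaced by $z$, and these replacements connect all six ordered pairs. Applying Tr to three arbitrary positions in $\Pos_c$ gives the second claim.
\end{proof}

By \eqref{posD}, a comparison $(A,B)=(f\setminus g,g\setminus f)$ over $W+k$ arises from the positions
\begin{equation}\label{ab}
\alpha=(f_0,g_1)\ \text{ for }i,\qquad\beta=(g_0,f_1)\ \text{ for }j.
\end{equation}
The set $A$ is $k$-thin exactly when $f_0\subseteq g_1$, and $B$ is $k$-thin exactly when $g_0\subseteq f_1$.

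We list the points of $A$ as follows: first those without $k$ by increasing height, then those with $k$ by decreasing height. We list $B$ in the opposite way: first the points without $k$ by decreasing height, then those with $k$ by increasing height. Ties are broken arbitrarily.

\begin{lemma}\label{cutting}
Let $(A,B)$ be a comparison with $A$ and $B$ both $k$-thin. Cut the two lists into consecutive, possibly empty, segments $A^1,\dots,A^q$ and $B^1,\dots,B^q$. Then each $(A^h,B^h)$ is a comparison. If all their verdicts are nonnegative and one is positive, then $F_{ij}(A,B)=1$.
\end{lemma}

\begin{proof}
The positions \eqref{ab} lie in $\Pos_c$ for $c=f_0\cup g_0$. For initial segments $A',B'$ of the lists, put
\[
\gamma(A',B')=\big((f_0\setminus A'_0)\cup B'_0,\ (g_1\setminus B'_1)\cup A'_1\big).
\]
The first component is the union of $f_0\cap g_0$, an upward closed part of $f_0\setminus g_0$, and an upward closed part of $g_0\setminus f_0$. It is therefore an up-set contained in $c$. Similarly, the second is an up-set containing $f_1\cap g_1\supseteq c$. Passing through the segments gives a sequence in $\Pos_c$ from $\alpha$ to $\beta$. By \eqref{posD}, its $h$-th step is the comparison $(A^h,B^h)$. Apply Lemma~\ref{positions}.
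\end{proof}

\begin{lemma}\label{antichain}
Let $C$ be an antichain of points over $M\ne\emptyset$. For $A,B\subseteq C$, the pair $(A\setminus B,B\setminus A)$ is a comparison. Write $A\succeq B$ if its verdict is nonnegative.
\begin{itemize}
\item[(i)] The relation $\succeq$ is a total preorder. If $A,A',B,B'$ are pairwise disjoint, $A\succeq B$ and $A'\succeq B'$, then $A\cup A'\succeq B\cup B'$, strictly if either premise is strict.
\item[(ii)] These verdicts are unchanged when the players are renamed by a permutation of $M\cup\{i,j\}$.
\item[(iii)] If $A$ and $B$ have equally many points of each level and size, then $A\sim B$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose $k\in M$. Let $c$ be the up-set generated by $C_0$, and let $c'$ be the complement of the down-set generated by $C_1$. Since $C$ is an antichain, $c\subseteq c'$. Assign to $A\subseteq C$ the position
\[
\big((c\setminus C_0)\cup A_0,\ c'\cup(C_1\setminus A_1)\big)\in\Pos_c.
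\]
By \eqref{posD}, the positions of $A$ and $B$ give the comparison $(A\setminus B,B\setminus A)$. So $\succeq$ is a total preorder by Lemma~\ref{positions}. The second claim follows from $A\cup A'\succeq B\cup A'\succeq B\cup B'$.

(ii) By Lemma~\ref{positions}, the verdict is unchanged when $i,j,k$ are permuted. Here $k$ is arbitrary, and the renamed comparison again lies in an antichain. Exchanging $j$ with $k$, then $k$ with $k'$, then $k'$ with $j$ has the net effect of exchanging $k$ and $k'$. So every transposition is allowed.

(iii) Let $x=(S,t)$ and $y=(T,t)$ be distinct points with $|S|=|T|$. Exchange $i$ with $j$, and $S\setminus T$ with $T\setminus S$. By (ii),
\[
F_{ij}(\{x\},\{y\})=F_{ji}(\{y\},\{x\})=-F_{ij}(\{x\},\{y\}).
\]
So this verdict is $0$. Now pass from $A$ to $B$ by replacing one point at a time.
\end{proof}

\subsection{Construction of the measures}

Lemma~\ref{antichain} gives a qualitative probability on each antichain. Two difficulties remain. A finite qualitative probability need not have an additive representation \cite{KPS}, and most comparisons do not lie in an antichain. We first measure small antichains against a common unit, in the spirit of Savage \cite{Savage}. We then cut a general comparison into so few of them that the rounding errors are negligible.

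Fix $r\ge4$, and put $m=4^r$ and $\eta=1/\binom m2$. Split $\{1,\dots,r+m+2\}$ into players $i,j$, a set $X$ of size $r$, and a set $Y$ of size $m$. Let $\Omega$ be the set of points $(S,t)$ over $X\cup Y$ such that $S$ contains at least two and omits at least two members of each of $X$ and $Y$. Such a point has \emph{type} $\theta=(t,|S\cap X|,|S\cap Y|)$ and \emph{base} $(S\cap X,t)$. A \emph{block} is the set of all points of $\Omega$ with a given type and base. A block of type $\theta$ has $n_\theta\ge1/\eta$ points, and there are at most $\ell2^rm$ blocks. A union of blocks with pairwise incomparable bases is an antichain.

\begin{lemma}\label{weights}
There are weights $\lambda\ge0$ on the points of $\Omega$, depending only on the type and not on the splitting, with the following properties. Each point weighs at most $\eta$, and some block weighs exactly $1$. If $A,B$ are subsets of two blocks with incomparable bases and $\lambda(A)>\lambda(B)+6\eta$, then $F_{ij}(A,B)=1$.
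\end{lemma}

\begin{proof}
We first show that the verdict on such a pair depends only on the two types and the two cardinalities. Let $(A',B')$ be another pair with the same data. By Lemma~\ref{antichain}(ii), we may assume that the splittings agree and that $A,A'$ lie in one block. The blocks of $B$ and $B'$ have bases of the same level and size, so these bases are equal or incomparable. All four sets therefore lie in an antichain, where $A\sim A'$ and $B\sim B'$ by Lemma~\ref{antichain}(iii). The claim follows.

We obtain a total relation $\succeq$ on the pairs $(\theta,q)$ with $0\le q\le n_\theta$. It is transitive, because any three types have blocks with pairwise incomparable bases. Indeed, fix two members $x,y$ of $X$. Let the largest base omit both, let the middle one contain $x$ but not $y$, and let the smallest contain $y$. By Lemma~\ref{antichain}(i), comparisons between two given types can be added, as long as the totals fit in the blocks. By SDes, $(\theta,q)$ increases strictly with $q$, and all $(\theta,0)$ are equivalent.

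Choose a type $\rho$ for which $(\rho,n_\rho)$ is maximal, and let
\[
h_\theta(q)=\max\{q'\le n_\rho:(\rho,q')\preceq(\theta,q)\}.
\]
Then $h_\theta(q)>h_{\theta'}(q')$ implies $(\theta,q)\succ(\theta',q')$. Let $q_1+q_2\le n_\theta$, and write $h_1=h_\theta(q_1)$ and $h_2=h_\theta(q_2)$. We claim that
\begin{equation}\label{quasi}
h_1+h_2\le h_\theta(q_1+q_2)\le h_1+h_2+1.
\end{equation}
If $h_1+h_2>n_\rho$, then adding $(\theta,q_1)\succeq(\rho,h_1)$ and $(\theta,q_2)\succ(\rho,n_\rho-h_1)$ contradicts the choice of $\rho$. So $h_1+h_2\le n_\rho$, and addition gives the lower bound. The upper bound is trivial unless $h_1+h_2+2\le n_\rho$. In that case add $(\theta,q_1)\prec(\rho,h_1+1)$ and $(\theta,q_2)\prec(\rho,h_2+1)$.

Put $e(q)=h_\theta(q)-q\,h_\theta(n_\theta)/n_\theta$, and let $|e|$ attain its maximum $E$ at $q$. Since $e(n_\theta)=0$, inequality \eqref{quasi} gives $|e(n_\theta-q)|\ge E-1$. So some $q'\le n_\theta/2$ has $|e(q')|\ge E-1$. Then $E\ge|e(2q')|\ge2E-3$, whence $E\le3$.

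Give each point of type $\theta$ the weight $h_\theta(n_\theta)/(n_\theta n_\rho)\le\eta$. A block of type $\rho$ weighs $1$. The weight of $q$ points of type $\theta$ differs from $h_\theta(q)/n_\rho$ by at most $3\eta$, which proves the last assertion.
\end{proof}

Let $(A,B)=(f\setminus g,g\setminus f)$ be a comparison over $X$. Let $\tilde A$ and $\tilde B$ be the sets of points of $\Omega$ with base in $A$ and in $B$. They also form a comparison. To see this, set $\tilde f(S)=\ell$ if $S$ omits at most one member of $X$ or at most one member of $Y$. Among the remaining $S$, set $\tilde f(S)=0$ if $S$ contains at most one member of $X$ or at most one member of $Y$, and $\tilde f(S)=f(S\cap X)$ otherwise. Define $\tilde g$ likewise. These functions are monotonic, and $(\tilde A,\tilde B)=(\tilde f\setminus\tilde g,\tilde g\setminus\tilde f)$. Moreover,
\begin{equation}\label{trim}
\delta(v_{f,g},v_{\tilde f,\tilde g})\le\sup_p\,2p(1-p)\Pr\nolimits_p[(S,1)\notin\Omega]=O(1/r).
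\end{equation}

\begin{lemma}\label{peeling}
Suppose that $A$ and $B$ are both $k$-thin for some $k\in X$. If $\lambda(\tilde A)-\lambda(\tilde B)>7\ell2^rm\eta$, then $F_{ij}(\tilde A,\tilde B)=1$.
\end{lemma}

\begin{proof}
Height and membership of $k$ are constant on each block. So $\tilde A$ and $\tilde B$ can be listed block by block as required in Lemma~\ref{cutting}. We cut the lists in steps. Let $A^*$ and $B^*$ be the unused parts of their first unfinished blocks.

If $\lambda(A^*)>\lambda(B^*)+6\eta$, pair $B^*$ with the shortest initial segment of $A^*$ that weighs more than $\lambda(B^*)+6\eta$. Otherwise, pair $A^*$ with the longest initial segment of $B^*$ that weighs less than $\lambda(A^*)-6\eta$, or with $\emptyset$ if there is none. The verdict on each pair is $1$, by Lemma~\ref{weights} or by SDes.

Each step finishes a block. In each step, the segment taken from $\tilde A$ outweighs the one from $\tilde B$ by at most $7\eta$. By hypothesis, the unused part of $\tilde A$ therefore always outweighs that of $\tilde B$. So $\tilde B$ is exhausted first. Pair the rest of $\tilde A$ with $\emptyset$ and apply Lemma~\ref{cutting}.
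\end{proof}

We now let $r\to\infty$, as in the proof of de Finetti's theorem through finite exchangeable sequences \cite{DF}.

\begin{lemma}\label{limit}
There is a weighting $\mu$ with the following property. If $(A,B)$ is a comparison without extreme points, $A$ and $B$ are both $k$-thin for some $k$, and $\mu(A)>\mu(B)$, then $F_{ij}(A,B)\ge0$.
\end{lemma}

\begin{proof}
Let $\Lambda_r(t,a)$ be the total weight of the points $(S,t)\in\Omega$ with $|S\cap X|=a$, and let
\[
z_r=\sum_{t,a}\Lambda_r(t,a)\,\omega_t(a/r).
\]
Some block weighs $1$ and $2\le a\le r-2$, so $z_r\ge1/r$. The masses $\Lambda_r(t,a)\omega_t(a/r)/z_r$, placed at $(t,a/r)$, form a probability measure on $\{1,\dots,\ell\}\times[0,1]$ that does not depend on the splitting. Fix a subsequence along which these measures converge weakly to $(\nu_1,\dots,\nu_\ell)$.

Let $x=(S,t)$ be a non-extreme point over $M$, with $|S|=s$ and $|M|=n$. Then $Q_x(p)=p^s(1-p)^{n-s}/\omega_t(p)$ is a polynomial. Put $\nu(x)=\int Q_x\,d\nu_t$, and extend $\nu$ additively to sets of points. It is unaffected by null players.

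Given $i,j$ and $M$, for large $r$ choose a splitting with $M\subseteq X$, the new players being null. The fraction of the $a$-element subsets of $X$ that meet $M$ in $S$ is
\[
H_r(a)=\frac{(a)_s\,(r-a)_{n-s}}{(r)_n},
\]
in falling factorial notation. As a polynomial in $p=a/r$, it is divisible by $\omega_t$, and its coefficients converge to those of $p^s(1-p)^{n-s}$. Hence $H_r(a)/\omega_t(a/r)-Q_x(a/r)\to0$ uniformly in $a$. Along the subsequence, therefore,
\[
\frac{\lambda(\tilde A)-\lambda(\tilde B)}{z_r}\longrightarrow\nu(A)-\nu(B),\qquad\text{while}\qquad\frac{7\ell2^rm\eta}{z_r}=O(r2^{-r}).
\]
If $\nu(A)>\nu(B)$, Lemma~\ref{peeling} gives $F_{ij}(\tilde A,\tilde B)=1$ for infinitely many $r$. By \eqref{trim} and Cont, $F_{ij}(A,B)\ne-1$. Thus, for the comparisons in the statement,
\begin{equation}\label{weak}
\nu(A)>\nu(B)\ \Longrightarrow\ F_{ij}(A,B)\ge0.
\end{equation}

It remains to show that each $\nu_t$ is nonzero and has no mass at $0$ or $1$. Let $x$ and $y=(S,t)$ be incomparable points over $M$. Let $f$ be the up-set they generate, and let $g=f\setminus\{x\}$. By SDes the verdict is $1$. Add a large set $U$ of null players and delete the point $y^-=(S,t)$ from $f$. Alternatively, start from $f\setminus\{y\}$ and $g\setminus\{y\}$, add $U$, and insert $y^+=(S\cup U,t)$ in the second set. By Lemma~\ref{onepoint}, the verdict remains $1$ in both cases. Both sides of the resulting comparisons are $k$-thin for every $k\in M$. So \eqref{weak}, with the two players interchanged, gives
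\begin{equation}\label{atoms}
\nu(x)\ge\nu(y^-)\ge Q_y(0)\,\nu_t(\{0\}),\qquad\nu(x)\ge\nu(y^+)\ge Q_y(1)\,\nu_t(\{1\}).
\end{equation}

Let $|M|=2n$ and let $T\subseteq M$ have size $n$. Every point $x$ with coalition $T$ has $\nu(x)\le4^{1-n}$. Take $x=(T,\ell)$, with $y=(\emptyset,t)$ if $t<\ell$, and $y=(\{k\},\ell)$ for some $k\notin T$ if $t=\ell$. Then $Q_y(0)=1$, so letting $n\to\infty$ gives $\nu_t(\{0\})=0$. Next take $x=(T,1)$, with $y=(M,t)$ if $t>1$, and $y=(M-k,1)$ for some $k\in T$ if $t=1$. This gives $\nu_t(\{1\})=0$.

Some $\nu_{t'}$ is nonzero. For any $t$, apply \eqref{atoms} to $x=(\{k\},t)$ and $y=(\{k'\},t')$ with $k\neq k'$. It gives $\nu(x)\ge\nu(y^-)>0$, so $\nu_t\ne0$. Hence $d\mu_t=d\nu_t/\omega_t$ defines a weighting, and $\mu(A)=\nu(A)$ for sets without extreme points.
\end{proof}

\subsection{The representation theorem}\label{secmain}

\begin{theorem}\label{main}
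Let $R$ be a solution on $\G$ satisfying Tr, SDes, CPI and Cont. There is a weighting $\mu$, unique up to a common positive factor, such that
\[
i\,R^v j\iff\varphi_i^\mu(v)\ge\varphi_j^\mu(v)
\]
for every game $v$ and every bridged pair $\{i,j\}$. Every weighting arises in this way.
\end{theorem}

\begin{proof}
Uniqueness is Lemma~\ref{unique}, and the last sentence is Proposition~\ref{direct}. Take $\mu$ from Lemma~\ref{limit}. Let $(A,B)=(f\setminus g,g\setminus f)$ be a comparison in which $B$ is $K$-thin and $A$ is $k$-thin for all $k\in K$. By \eqref{diff}, we must show that $F_{ij}(A,B)$ is the sign of $\Delta=\mu(A)-\mu(B)$. We use induction on $|K|$.

If $A$ or $B$ is empty, the claim follows from SDes and Lemma~\ref{onepoint}. This covers $K=\emptyset$. So assume that both are nonempty, and hence have no extreme points.

For each value of $|K|$ it suffices to treat $\Delta\ne0$. Indeed, suppose $\Delta=0$ and the verdict is $1$. Add null players and delete from $f$ a minimal point of $A$, which is also minimal in $f$. The thinness conditions persist, $\Delta$ becomes negative, and the verdict remains $1$ by Lemma~\ref{onepoint}. This contradicts the case $\Delta\neq0$. Deleting a point of $B$ from $g$ excludes the verdict $-1$ in the same way.

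Let $\Delta\neq0$. By dominated convergence, after adding enough null players every point of $A\cup B$ has measure less than $|\Delta|$.

\emph{Case $|K|=1$.} The hypothesis is symmetric, so assume $\Delta>0$. Let $x$ be the first point in the list of $A$. Then $F_{ij}(\{x\},\emptyset)=1$ by SDes, and $F_{ij}(A\setminus\{x\},B)\ge0$ by Lemma~\ref{limit}. Lemma~\ref{cutting} gives $F_{ij}(A,B)=1$.

\emph{Case $|K|\ge2$.} Choose $k\in K$. We shall place $k$ between $i$ and $j$. Define $B^\bullet\subseteq B$ by $B^\bullet_0=B^\bullet_1=B_0\cap B_1=g_0\setminus f_1$, and let $B^\circ=B\setminus B^\bullet$. Then $B^\circ$ is $k$-thin and $B^\bullet$ is $(K-k)$-thin. Give $i$ and $j$ the positions \eqref{ab}. For an initial segment $A'$ of the list of $A$, give $k$ the position
\[
\big((g_0\cap f_1)\cup(A_0\setminus A'_0),\ \ g_0\cup(f_1\cap g_1)\cup A'_1\big).
\]
Both components are up-sets, by the order of the list. Since $f_0\subseteq g_1$, the first is contained in $f_1\cap g_1$ and the second contains $f_0\cup g_0$. So \eqref{compat} holds and we have a game. By \eqref{posD}, up to the name of the third player,
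\[
(D_{ik},D_{ki})=(A',B^\circ),\qquad(D_{kj},D_{jk})=(A\setminus A',B^\bullet).
\]
By the case $|K|=1$, the first verdict is the sign of $\Delta'=\mu(A')-\mu(B^\circ)$. By induction, the second is the sign of $\Delta-\Delta'$. As $A'$ grows from $\emptyset$ to $A$, the number $\Delta'$ increases from at most $0$ to at least $\Delta$, in steps smaller than $|\Delta|$. So for some $A'$ it lies in the closed interval with endpoints $0$ and $\Delta$. Then neither verdict is opposite to the sign of $\Delta$, and at least one is nonzero. Tr completes the proof.
\end{proof}

\subsection{Two characterizations on all pairs}

Let $\G^*$ be the class obtained from $\G$ by dropping monotonicity. The axioms and the definition of $R_\mu$ for finite $\mu$ apply to it without change.

\begin{theorem}\label{all}
A solution on $\G^*$ satisfies Tr, SDes, CPI and Cont if and only if it equals $R_\mu$ for a finite weighting $\mu$. The weighting is unique up to a common positive factor.
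\end{theorem}

\begin{proof}
For finite $\mu$, formula \eqref{diff} holds on $\G^*$, and Cont follows from bounded convergence. Uniqueness follows from Lemma~\ref{unique}.

For the converse, order the points by $(S,t)\le(S',t')$ if $S=S'$ and $t\ge t'$. The up-sets are now all functions with values in $\{0,\dots,\ell\}$, and height still increases along the order. Any three positions define a game, so Lemma~\ref{positions} holds for the set of all positions. Thinness served only to place positions in a common $\Pos_c$. Hence Lemmas~\ref{onepoint}--\ref{peeling} hold, with the same proofs, for the new order and without thinness assumptions.

In Lemma~\ref{limit}, replace $\omega_t$ by $1$ and treat no point as extreme. For every $t$, the points $(\emptyset,t)$ and $(M,t)$ are now incomparable with $(T,1)$, so \eqref{atoms} again excludes mass at $0$ and $1$. The resulting weighting is finite. The treatment of $\Delta=0$ and of the case $|K|=1$ in Theorem~\ref{main} then applies to every comparison, with $k$ any third player, added as a null player if necessary.
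\end{proof}

\begin{theorem}\label{veto}
A solution on $\G$ satisfies Tr, SDes, CPI, Cont and VI if and only if there are $p_0\in(0,1)$ and a strictly increasing $u:\{0,\dots,\ell\}\to\mathbb R$ such that, in every game, it ranks the players by the binomial semivalue
\[
\E_{p_0}\big[u(v(S+i))-u(v(S-i))\big].
\]
\end{theorem}

\begin{proof}
These rankings are the $R_\mu$ in which $\mu_t$ is a mass $u(t)-u(t-1)$ at $p_0$. Adding a veto player multiplies the values of the others by $p_0$, so VI holds.

Conversely, take $\mu$ from Theorem~\ref{main}. In $k\wedge v$, every pair of players of $v$ is bridged by Example~\ref{exbridged}(b). Also $\varphi_i^\mu(k\wedge v)=\varphi_i^{\mu'}(v)$, where $d\mu'_t=p\,d\mu_t$. By VI, $R=R_{\mu'}$ on all games. Lemma~\ref{unique} gives $\mu'=p_0\mu$ for a constant $p_0$, so every $\mu_t$ is concentrated at $p_0$.
\end{proof}

\begin{corollary}
On simple games, the Banzhaf ranking is the only solution that satisfies Tr, SDes, CPI, Cont and VI and gives the same ranking in every game $v$ and in its dual $v^*(S)=1-v(N\setminus S)$.
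\end{corollary}

\begin{proof}
We have $\pi_i^1(v^*,p)=\pi_i^1(v,1-p)$. By Lemma~\ref{unique}, a solution in Theorem~\ref{veto} is invariant under duality exactly when $p_0=1-p_0$.
\end{proof}

\section{Comparison between the axioms}\label{logic}

\subsection{Ordinal solutions}

Call a solution \emph{ordinal} if $R^v$ depends only on the ranking of coalitions induced by $v$.

\begin{corollary}\label{ordinal}
For $\ell\ge3$, no ordinal solution on $\G$ satisfies Tr, SDes, CPI and Cont.
\end{corollary}

\begin{proof}
Take $\mu$ from Theorem~\ref{main}. The values $0,1,2$ of a game in $\mathcal G_2$ can be relabelled as $0,1,\ell$ or as $0,2,\ell$. Neither change affects the ranking of coalitions or the bridged pairs. So the weightings
\[
(\mu_1,\ \mu_2+\dots+\mu_\ell)\qquad\text{and}\qquad(\mu_1+\mu_2,\ \mu_3+\dots+\mu_\ell)
\]
agree on all bridged pairs in $\mathcal G_2$. By Lemma~\ref{unique} they are proportional. They give the same total integral to $p(1-p)$, so they are equal. Then $\mu_2=0$, a contradiction.
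\end{proof}

The five solutions of \cite{AFM} are ordinal and satisfy SDes. They also satisfy CPI. This is clear for the CP-majority. The other four depend only on the differences between the occurrences of $i$ and $j$ at each value and size, which are determined by $D_{ij}$ and $D_{ji}$. These four are transitive, so for $\ell\ge3$ they violate Cont. The CP-majority satisfies Cont, since its margin divided by $2^{|N|-2}$ is continuous in $\delta$. Table~\ref{tab} summarizes the situation.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & SDes & CPI & Tr & Cont & Ordinal\\ \hline
CP-majority & yes & yes & no & yes & yes\\ \hline
lex-cel, $L^{(1)}$ and their duals & yes & yes & yes & no & yes\\ \hline
Semivalue rankings & yes & yes & yes & yes & no\\ \hline
\end{tabular}
\caption{Properties on $\G$ for $\ell\ge3$. No solution has all five.}\label{tab}
\end{table}

\subsection{Pairs that are not bridged}

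Transitivity has no hold on a pair between which no third player can ever be placed. Monotonicity makes such pairs possible.

\begin{proposition}\label{sharp}
Some solution on simple games satisfies Tr, SDes, CPI and Cont and is not a semivalue ranking.
\end{proposition}

\begin{proof}
All probabilities refer to $p=1/2$. Let $n$ be large and odd. Let $f^*,g^*$ be the majority functions on disjoint sets of $n$ and $n+2$ players, and put $d^*=f^*-g^*$. For a pair $i,j$ in a game, let $d=f-g$, with $f,g$ as in Section~\ref{prelim}. Let $\kappa(d)$ be the least probability that $d$ differs from a renamed copy of $d^*$, and put $\zeta(d)=\max\{0,2^{-5n}-\kappa(d)\}$. Define
\[
i\,R^vj\iff\E[d]+\zeta(d)-\zeta(-d)\ge0.
\]
This solution satisfies CPI and Cont. It agrees with the Banzhaf ranking unless $\zeta(d)>0$ or $\zeta(-d)>0$.

Suppose $\zeta(d)>0$, and identify $d^*$ with the nearest copy. Condition on the membership of all players on which $d^*$ does not depend. Except with probability at most $2^{2n+2}2^{-5n}$, the resulting restriction of $d$ equals $d^*$. On such a restriction, monotonicity forces $f=f^*$ and $g=g^*$. Indeed, a set with $f^*=g^*=1$ contains sets on which $d^*$ takes each sign, and a set with $f^*=g^*=0$ is contained in such sets.

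Each player is pivotal in $f^*$ or $g^*$ with probability $O(n^{-1/2})$. So, uniformly in the third player $k$, the functions $f_0,f_1$ differ from $f^*$, and $g_0,g_1$ from $g^*$, with probability $o(1)$ as $n\to\infty$. Hence $D_{ij}$ and $D_{ji}$ are nonempty and neither is $k$-thin for any $k$. The pair is not bridged, and SDes is respected.

For $S$ avoiding $i,j,k$, monotonicity gives $v(S+k)\le\min(f_1,g_1)$ and $v(S+i+j)\ge\max(f_0,g_0)$. The Banzhaf value of $j$ therefore exceeds that of $k$ by at least
\[
\tfrac12\E[g_0-\min(f_1,g_1)]+\tfrac12\E[\max(f_0,g_0)-f_1]=\tfrac14-o(1).
\]
The same holds for $i$. So $R$ can differ from the Banzhaf ranking only on two players who are strictly above all others, and $R$ is transitive.

By Lemma~\ref{unique}, the only semivalue ranking that could equal $R$ is the Banzhaf ranking. But $-d^*$ is not a copy of $d^*$, since it is increasing in $n+2$ of its variables rather than $n$. So $\kappa(-d^*)\ge2^{-4n-4}$ and $\zeta(-d^*)=0$. As $\E[d^*]=0$, the solution $R$ breaks a Banzhaf tie in $v_{f^*,g^*}$.
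\end{proof}

\subsection{Independence of the axioms}

For $\ell\ge2$, each of the following solutions on $\G$ violates exactly one of the four axioms.

\medskip\noindent\textbf{Without SDes.} Declare all players tied.

\medskip\noindent\textbf{Without Tr.} Take the CP-majority. On $N=\{1,\dots,6\}$, give the value $\ell$ to coalitions of size at least three, $(x+y)\bmod3$ to the pairs $\{x,y\}$ with $x\le3<y$, and $0$ to all other coalitions. Players $1,2,3$ form a cycle.

\medskip\noindent\textbf{Without Cont.} Take $L^{(1)}$. Let $f$ be generated by $x=(\{1,2\},\ell)$ and $y=(\{3\},\ell)$, and let $g=f\setminus\{x\}$. However many null players are added, deleting the single point $(\{3\},\ell)$ from $f$ reverses the verdict.

\medskip\noindent\textbf{Without CPI.} Rank the players by the larger of the values of $\frac1\ell\sum_t\pi_i^t(v,p)$ at $p=1/3$ and $p=2/3$. On $M=\{1,2,3\}$, let $f(S)=\ell$ if $1\in S$, let $g(S)=\ell$ if $|S|\ge2$, and let both vanish otherwise. Put $v(S+i)=f(S)$ and $v(S+j)=g(S)$. With $v(S)=0$ and $v(S+i+j)=\max(f,g)$, the scores of $i$ and $j$ are $22/81$ and $28/81$. With $v(S)=\min(f,g)$ and $v(S+i+j)=\ell$, they are $28/81$ and $22/81$.

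\section{Case study}\label{case}

Consider the Dutch States General as modelled in \cite{MBQ} and in \cite[Section~6]{AFM}. A coalition of parties is worth $2$ if it has a majority in both houses, $1$ if it has a majority in the lower house only, and $0$ otherwise. In these data the VVD is the largest party in each house, so every pair of parties is bridged. By Theorem~\ref{main}, any solution on $\mathcal G_2$ satisfying the four axioms orders all seventeen parties by a semivalue ranking.

The lex-cel and the CP-majority disagree about Van Vliet, with one seat in the lower house, and OSF, with one seat in the upper house. According to the counts in \cite{AFM}, $504$ coalitions do better with Van Vliet and $437$ do better with OSF. Each of the former gives a point of level $1$, and some number $q$ of them also give a point of level $2$. Each of the latter gives only a point of level $2$. Since the lex-cel prefers OSF, we have $q<437$. With $p_0=1/2$ in Theorem~\ref{veto}, Van Vliet is ranked above OSF exactly when
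\[
504\,\big(u(1)-u(0)\big)>(437-q)\big(u(2)-u(1)\big).
\]
Equal steps give the verdict of the CP-majority, and a sufficiently large second step gives that of the lex-cel. The disagreement thus comes down to how much passing the lower house is worth, compared with becoming law.

\section{Final remarks}\label{final}

Semivalues are usually justified by additivity. Our results give a justification that speaks only of rankings: on bridged pairs, every transitive, CP-independent and continuous completion of strict desirability is a semivalue ranking.

Several questions remain. We have not described the freedom left on pairs that are not bridged. In Proposition~\ref{sharp} it concerns only the two strongest players, and it would be interesting to know whether the number of players affected is always bounded. Our proof also uses arbitrarily many null players, so it does not classify the solutions for a fixed set of players. Finally, VI and duality single out the Banzhaf ranking, and we do not know an equally simple property of rankings that singles out the Shapley--Shubik ranking.

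\begin{thebibliography}{99}
\small
\bibitem{Abe} T. Abe. Self-duality and transfer in voting games. arXiv:2606.01018, 2026.
\bibitem{AFM} M. Aleandri, F. Fritz, and S. Moretti. Desirability and social rankings. arXiv:2404.18755, 2024. Published in \emph{Social Choice and Welfare}, 65:721--763, 2025. Section numbers refer to the preprint.
\bibitem{Algaba} E. Algaba, S. Moretti, E. R\'emila, and P. Solal. Lexicographic solutions for coalitional rankings. \emph{Social Choice and Welfare}, 57:817--849, 2021.
\bibitem{Arrow} K. J. Arrow. \emph{Social Choice and Individual Values}. Wiley, second edition, 1963.
\bibitem{BLM} G. Bernardi, R. Lucchetti, and S. Moretti. Ranking objects from a preference relation over their subsets. \emph{Social Choice and Welfare}, 52:589--606, 2019.
\bibitem{CF} F. Carreras and J. Freixas. On ordinal equivalence of power measures given by regular semivalues. \emph{Mathematical Social Sciences}, 55:221--234, 2008.
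\bibitem{Casajus} A. Casajus. Differential marginality, van den Brink fairness, and the Shapley value. \emph{Theory and Decision}, 71:163--174, 2011.
\bibitem{CY} A. Casajus and K. Yokote. Weak differential marginality and the Shapley value. \emph{Journal of Economic Theory}, 167:274--284, 2017.
\bibitem{DF} P. Diaconis and D. Freedman. Finite exchangeable sequences. \emph{Annals of Probability}, 8:745--764, 1980.
\bibitem{DM} L. Diffo Lambo and J. Moulen. Ordinal equivalence of power notions in voting games. \emph{Theory and Decision}, 53:313--325, 2002.
\bibitem{DNW} P. Dubey, A. Neyman, and R. J. Weber. Value theory without efficiency. \emph{Mathematics of Operations Research}, 6:122--128, 1981.
\bibitem{Einy} E. Einy. Semivalues of simple games. \emph{Mathematics of Operations Research}, 12:185--192, 1987.
\bibitem{FM} F. Fritz and S. Moretti. Lexicographic social ranking on monotonic coalitional rankings. arXiv:2608.24596, 2026.
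\bibitem{Haret} A. Haret, H. Khani, S. Moretti, and M. \"Ozt\"urk. Ceteris paribus majority for social ranking. In \emph{Proceedings of IJCAI}, 2018.
\bibitem{Isbell} J. R. Isbell. A class of simple games. \emph{Duke Mathematical Journal}, 25:423--439, 1958.
\bibitem{KPS} C. H. Kraft, J. W. Pratt, and A. Seidenberg. Intuitive probability on finite sets. \emph{Annals of Mathematical Statistics}, 30:408--419, 1959.
\bibitem{MP} M. Maschler and B. Peleg. A characterization, existence proof and dimension bounds for the kernel of a game. \emph{Pacific Journal of Mathematics}, 18:289--328, 1966.
\bibitem{MO} S. Moretti and M. \"Ozt\"urk. Some axiomatic and algorithmic perspectives on the social ranking problem. In \emph{Algorithmic Decision Theory}. Springer, 2017.
\bibitem{MBQ} M. Musegaas, P. Borm, and M. Quant. Three-valued simple games. \emph{Theory and Decision}, 85:201--224, 2018.
\bibitem{Roth} A. E. Roth. Utility functions for simple games. \emph{Journal of Economic Theory}, 16:481--489, 1977.
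\bibitem{Savage} L. J. Savage. \emph{The Foundations of Statistics}. Wiley, 1954.
\bibitem{SAM} T. Suzuki, M. Aleandri, and S. Moretti. Consistencies in social ranking. arXiv:2603.17578, 2026.
\bibitem{SMR} T. Suzuki, S. Moretti, and R. Ruell\'e. Consistency, unanimity, and the Borda rule in social ranking. arXiv:2605.18228, 2026.
\bibitem{TZ} A. D. Taylor and W. S. Zwicker. \emph{Simple Games: Desirability Relations, Trading, Pseudoweightings}. Princeton University Press, 1999.
\bibitem{Young} H. P. Young. Monotonic solutions of cooperative games. \emph{International Journal of Game Theory}, 14:65--72, 1985.
\end{thebibliography}

\end{document}
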